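# The Counting Bound on Sparse Denoising Error Is NP-Hard to Improve to First Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Denoising by best $K$-term approximation in a frame of $M$ vectors in $\mathbb R^N$ keeps part of the noise. Fletcher and Ramchandran bounded that part by counting subspaces, so their bound depends only on $N$, $K$ and $M$. This paper asks how much can be gained by examining the frame itself.

Suppose that $K$ lies between a power of $N$ and $N/2$, that $M$ is polynomial in $N$, and that $M/K$ is large. It is then NP-hard to distinguish frames that keep the ideal fraction $K/N$ of pure noise from frames that attain the counting bound to first order. The frames used are very ill-conditioned.

For frames in which every $K\ge2$ normalized vectors have least singular value at least $1/\kappa$, the counting bound is shown to be within a factor $O(\log 2\kappa)$ of the truth. Under the dense-versus-random conjecture for hypergraphs, no polynomial-time algorithm improves the order of this factor.

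## 1. ASSESSING A FRAME FOR DENOISING

Let $x\in\mathbb R^N$ be a combination of $K$ vectors from a dictionary $U$ of size $M$, and let $y=x+d$ with $d\sim N(0,\sigma^2I_N)$. The maximum likelihood estimate of $x$ is the best $K$-term approximation of $y$. If the correct subspace were known, a fraction $K/N$ of the noise would survive. Searching for the subspace lets more noise through.

Fletcher and Ramchandran [1] analyze two extremes. At high SNR the fraction tends to $K/N$, provided that $x$ lies in only one of the subspaces. At $x=0$ they bound it by a rate-distortion argument that uses only the number of subspaces. They propose weighing this bound against the approximation power of a frame, and they note that the true error varies from frame to frame.

A designer would therefore like a sharper bound, computed from the frame at hand. The main result here, Theorem 1, shows that for general frames no such bound is available unless P = NP. Essentially the whole range between the two extremes of [1] is NP-hard to resolve. Theorems 2 and 3 treat well-conditioned frames.

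### 1.1. Related work

The bound of [1] is developed further in [2]. Related converse and achievability results appear in [3, 4, 5]; they concern the best dictionary of a given size. For a given dictionary, the total noise kept at $x=0$, in units of $\sigma^2$, is the number of degrees of freedom of best subset selection [6]. The related maximum spurious correlation is studied in [7], through a bootstrap that itself involves a subset search.

Finding a sparse approximation is known to be hard [8, 9, 10]. Those results choose $y$ adversarially and do not address an average over Gaussian noise. The closest earlier results show that it is hard to detect a dependent or badly conditioned subset of a dictionary [11, 12, 13, 14]. However, one exceptional subset adds at most $K$ degrees of freedom. A large gap requires exponentially many such subsets, which must together form a good source code. I know of no earlier hardness result for the denoising error of a given frame.

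Several ingredients are borrowed. The modified Vandermonde matrix of Section 4 comes from [11, 12]. Making one witness produce many codewords is in the spirit of locally dense codes [15]. The division into sections is that of sparse regression codes [16]. Dense vertex sets are turned into dependent vectors in [17], as they are in Section 5.

## 2. ERROR BOUNDS AND THEIR COMPLEXITY

As in [1], the dictionary may be overcomplete or undercomplete, and it is called a frame if it spans $\mathbb R^N$. Assume $K<N$. Let $\mathcal X$ be the set of combinations of $K$ dictionary vectors, and let $\hat x$ be a point of $\mathcal X$ nearest to $y$. For $x\in\mathcal X$, put
$$E(x)=\frac1N\,\mathbb E\|\hat x-x\|^2 .$$
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. All proofs take $\sigma=1$.

Write $E(0)=\sigma^2(1-D)$ and $J=\binom MK$. The *counting bound* states that
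$$\log\frac1D\le\frac{2\log J+K\log(1/\theta)}{N-K-\theta N},\qquad 0<\theta<1-\frac KN. \tag{1}$$
This is a form of the bound in [1], with $\theta$ in place of the quantizer rate. To check it, note that any projection $P$ of rank $K$ satisfies
$$\mathbb E\exp\left(\tfrac{1-\theta}2\|Pd\|^2-\tfrac{1-D}{2D}\|d-Pd\|^2\right)=\theta^{-K/2}D^{(N-K)/2}.$$
Sum over the $J$ subspaces, enlarged to dimension $K$ if necessary, and apply Jensen's inequality. This gives
$$(N-K)\log(1/D)\le2\log J+K\log(1/\theta)+N\theta(1-D),$$
and (1) follows from $1-D\le\log(1/D)$.

For $K\le N/2$ and $M/K\to\infty$, the choice $\theta=1/\log(M/K)$ yields
$$E(0)\le\sigma^2\big(1-e^{-(1+o(1))\Lambda}\big),\qquad \Lambda=\frac{2K\log(M/K)}{N-K}. \tag{2}$$

**Theorem 1.** *Fix $\gamma,\varepsilon\in(0,1)$. There is $m_0=m_0(\varepsilon)$ with the following property. Let $K(N)$ and $M(N)$ be computable in time polynomial in $N$, and suppose that for large $N$*
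$$N^\gamma\le K\le N/2,\qquad m_0K\le M\le N^{1/\gamma}.$$
*Given $M$ rational vectors in $\mathbb R^N$, it is NP-hard to distinguish the following cases:*

*(a) $E(x)\le(K+1)\sigma^2/N$ for every $x\in\mathcal X$ with $\|x\|\le2^N\sigma$;*

*(b) $E(0)\ge\sigma^2\big(1-e^{-(1-\varepsilon)\Lambda}-2/N\big)$.*

*The reduction is deterministic. If $M\ge3N$, it produces frames.*

The theorem has several consequences within this range of parameters.

- Take any polynomial-time computable upper bound on $E(0)$ that is valid for all dictionaries. Unless P = NP, it is as large as (2) to first order on infinitely many dictionaries that satisfy (a). Unless NP = coNP, the same holds for bounds supported by short, efficiently checkable proofs.

- Suppose that $M/K\to\infty$ and $K\log(M/K)=o(N)$. For dictionaries of rank at least $K$, the bound (2) approximates $E(0)$ within a factor $(2+o(1))\log(M/K)$. The factor $(2-\varepsilon)\log(M/K)$ is NP-hard, so the approximation threshold is determined, including its constant.

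- Fix $\alpha=K/N\le1/2$ and $\rho=M/N$, with $\rho/\alpha\ge m_0$. It is NP-hard to distinguish a kept fraction $\alpha+o(1)$ from one of at least
$$1-(\alpha/\rho)^{2\alpha(1-\varepsilon)/(1-\alpha)}-o(1).$$
For suitable constants, this separates frames that remove 99% of the noise from frames that keep 99% of it.

- Some growth of $K$ is necessary. For fixed $K$, exhaustive search on sampled noise estimates $E(0)$ in randomized polynomial time.

## 3. STABLE FRAME ANALYSIS

The dictionaries in Theorem 1 have polynomial bit length, but their $K$-subsets can be exponentially close to dependent. Call a dictionary *$\kappa$-stable* if its normalized vectors satisfy
$$\Big\|\sum_i a_iu_i\Big\|\ge\frac{\|a\|}{\kappa}$$
for every $a$ with at most $K$ nonzero entries. Stability forces a dictionary to keep noise.

**Theorem 2.** *If $2\le K\le M$ and $U$ is $\kappa$-stable, then*
$$E(0)\ge c\,\sigma^2\frac KN\max\left\{1,\ \frac{\log(M/K)}{\log2\kappa}\right\}.$$

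For $K\le N/4$, the bound (1) with $\theta=1/2$ gives $E(0)\le C\sigma^2(K/N)\log(eM/K)$. It therefore overestimates by at most a factor $O(\log2\kappa)$. For $K>N/4$, even the bound $\sigma^2$ is within a factor of four.

To show that the factor $\log\kappa$ cannot be improved efficiently, I need an assumption stronger than P $\ne$ NP.

**Hypothesis DvR.** Let $k=\lfloor n^{1/4}\rfloor$. No randomized polynomial-time algorithm does both of the following, each with probability at least $2/3$, for all large $n$:

- It accepts the random 16-uniform hypergraph on $n$ vertices with edge probability $n^{-14}$.
- It rejects every 16-uniform hypergraph on $n$ vertices in which some $k$ vertices contain at least $k^{3/2}$ edges.

This is one instance of the dense-versus-random conjecture of [18], taken against randomized algorithms. Evidence from low-degree polynomials is given in [19].

**Theorem 3.** *Assume Hypothesis DvR. There are absolute constants $c,C,\kappa_0$ with the following property. Let $\kappa$ be an integer with $\kappa_0\le\kappa\le M$, either fixed or a polynomial-time computable function of $M$. Among rational, overcomplete, $\kappa$-stable dictionaries with $N\asymp K\log(M/K)$, no randomized polynomial-time algorithm distinguishes*
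$$\sup_{x\in\mathcal X}E(x)\le\frac{C\sigma^2}{\log\kappa}\qquad\text{from}\qquad E(0)\ge c\,\sigma^2 .$$

Under the hypothesis, the best efficiently attainable approximation factor for these dictionaries is therefore $\Theta(\log\kappa)$, and the counting bound attains it. Whether P $\ne$ NP suffices for Theorem 3 is left open.

## 4. PROOF OF THEOREM 1

Each dictionary vector will have a large part in $\mathbb R^K$ and a tiny part in $\mathbb R^{N-K}$. If the large parts of $K$ vectors are independent, their span is nearly $\mathbb R^K$. If the large parts cancel exactly, the span contains a combination of the tiny parts. Cancellation will be possible precisely when a Subset Sum instance is solvable, and one solution will then make every word of a good source code available.

### 4.1. An additive source code

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is an integer $q$ with the following property. Given integers $n\ge1$ and $\beta\ge q$, one can construct, in time polynomial in $n$ and $\beta$, lists $C_1,\dots,C_r\subset\mathbb Q^n$ with $|C_i|\le q$ and $\prod_i|C_i|\le2^\beta$ such that, for $g\sim N(0,I_n)$,*
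$$\mathbb E\operatorname{dist}^2(g,C_1+\dots+C_r)\le n\,4^{-(1-\epsilon)\beta/n}.$$

*Proof.* Put $R=\beta/n$ and $A=\lceil2\sqrt R\,\rceil$. For each coordinate $j$, take the lists $\{\pm A2^{-i}e_j\}$ for $1\le i\le\lfloor R\rfloor$. Their sums form a uniform quantizer on $[-A,A]$. For $R\ge1$, its error per coordinate is at most
$$2A^24^{-\lfloor R\rfloor}+2e^{-A^2/2}\le CR\,4^{-R}.$$
This suffices for $R\ge R_1(\epsilon)$.

For smaller rates, choose a rational $R_0\in(0,R_1)$ so small that
$$1-4^{-(1-\epsilon/4)R_0}\ge(1-\epsilon/2)R_0\log4 .$$
Fix a finite rational grid from $R_0$ to $R_1$ whose successive ratios are at most $1+\epsilon/4$. For each grid rate $R'$, Shannon's source coding theorem gives a rational block code of rate at most $R'$ bits and distortion at most $4^{-(1-\epsilon/4)R'}$ per coordinate. These finitely many codes depend only on $\epsilon$. Let $\ell$ bound their block lengths.

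If $R_0\le R<R_1$, use the code with the largest $R'\le R$ on as many disjoint blocks as fit. If $R<R_0$, use the code for $R_0$ on as many whole blocks as fit in $\beta/R_0$ coordinates. Each block supplies one list, and unused coordinates are quantized to zero.

In both cases the total error is at most $n4^{-(1-\epsilon/2)R}+\ell$. Replacing $\epsilon/2$ by $\epsilon$ increases the first term by at least $4^{-R_1}\epsilon\beta/2$, which exceeds $\ell$ when $q$ is large. ∎

### 4.2. The dictionary

An instance of Subset Sum consists of positive integers $s_1,\dots,s_p$ and a target $T\le\sum_is_i$. It asks whether some subset sums to $T$.

Put $\epsilon=\varepsilon/4$. Take the least $N$, above a suitable constant, with $\epsilon K\ge p$; this $N$ is polynomial in $p$. Set
$$n=N-K,\qquad b=\lceil\log_2M\rceil,\qquad K_0=K-b-p,\qquad m=\lfloor M/2K\rfloor .$$
Then $K_0\ge(1-2\epsilon)K$.

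Apply Lemma 1 with $\beta=K_0\lfloor\log_2(m/q)\rfloor$. Group consecutive lists, closing a group as soon as the product of its sizes exceeds $m/q$. There are at most $K_0$ groups, and each has at most $m$ sums. Repeating vectors and using zero for empty groups gives vectors $w_{j,a}\in\mathbb Q^n$ for $1\le j\le K_0$ and $0\le a<m$. If $m_0$ is large enough, they satisfy
$$\mathbb E\min_{a_1,\dots,a_{K_0}}\Big\|g-\sum_jw_{j,a_j}\Big\|^2\le n\,e^{-(1-\varepsilon)\Lambda}. \tag{3}$$

Let $W\ge1$ be an integer bound on their norms, and define
$$B=2KM,\qquad \Omega=B\sum_is_i,\qquad L=16NK^2\Omega W,$$
$$Z=2^b-1,\qquad \tau=\tfrac12K(K+1)L+BT+Z.$$

Each dictionary vector belongs to a section $j$ and has a *node* $t=jL+o$, with an *offset* $o\in[0,\Omega]$. The offsets are as follows.

| Kind | Section $j$ | Offsets |
|---|---|---|
| Code | $1,\dots,K_0$ | $0,1,\dots,m-1$ |
| Correction | $K_0+i$, for $1\le i\le b$ | $0,\ 2^{i-1}$ |
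| Key | $K_0+b+i$, for $1\le i\le p$ | $0,\ Bs_i$ |
| Filler | $0$ | $0,1,2,\dots$, until there are $M$ vectors in all |

All nodes are distinct. Define
$$h(t)=\big(1,t,\dots,t^{K-2},\ t^K-\tau t^{K-1}\big)\in\mathbb Z^K .$$
For distinct nodes $t_1,\dots,t_K$, the usual Vandermonde and divided-difference identities give
$$\det[h(t_1),\dots,h(t_K)]=\Big(\sum_jt_j-\tau\Big)\prod_{i<j}(t_j-t_i), \tag{4}$$
$$\sum_j\frac{h(t_j)}{\prod_{i\ne j}(t_j-t_i)}=\Big(0,\dots,0,\ \sum_jt_j-\tau\Big). \tag{5}$$

The dictionary vector with node $t$ is $(h(t),\eta z)$. For the code vector with section $j$ and offset $a$, put
$$z=\pi_jw_{j,a},\qquad \pi_j=\prod_{1\le i\le K,\ i\ne j}(j-i).$$
Put $z=0$ for all other vectors, with one exception. If $M\ge3N$, there are at least $N$ fillers, and $n$ of them receive the coordinate vectors of $\mathbb R^n$ as $z$. By (4), any $K$ of the remaining fillers span $\mathbb R^K\times\{0\}$, so the dictionary is then a frame.

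Let $F,G\ge1$ be integer bounds on the Frobenius norms of the matrices formed by all the $h(t)$ and all the $z$. Set $\eta=4^{-N}F^{-K}G^{-1}$. The whole construction takes polynomial time.

Write vectors as $v=(v',v'')\in\mathbb R^K\times\mathbb R^n$. Independent integer vectors have Gram determinant at least one. Hence any independent set of the $h(t)$ has least singular value at least $F^{-K}$. Every $v$ in the span of the corresponding dictionary vectors therefore satisfies
$$\|v''\|\le4^{-N}\|v'\|. \tag{6}$$

### 4.3. Unsolvable instances

Suppose that some $K$ nodes sum to $\tau$. Their offsets sum to less than $L$, and $BT+Z<L$. The offsets must therefore sum to $BT+Z$. The non-key offsets sum to less than $B$, and $Z<B$. Thus the chosen key offsets sum to $BT$, which solves the instance.

If the instance is unsolvable, (4) is consequently nonzero for every $K$-subset $S$. By (6), the span of $S$ is the graph of a linear map on $\mathbb R^K$ of norm at most $4^{-N}$. Its projection $P_S$ thus satisfies $\|P_S-P\|\le4^{-N}$, where $P$ projects onto $\mathbb R^K\times\{0\}$.

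Whichever subset is selected,
$$\hat x-x=Pd+(P_S-P)(x+d)-(x-Px).$$
For $x\in\mathcal X$ with $\|x\|\le2^N$, the last two terms have total norm at most $2^{1-N}+4^{-N}\|d\|$. Hence $NE(x)\le(\sqrt K+2^{2-N})^2\le K+1$, which is (a).

### 4.4. Solvable instances

Take $x=0$, and select one vector from each of the sections $1,\dots,K$ as follows.

1. Choose the key offsets according to a fixed solution.
2. Choose the code offsets $a_j$ to minimize $\|d''-w\|$, where $w=\sum_jw_{j,a_j}$.
3. Choose the correction offsets to sum to $Z-\sum_ja_j$. This is possible because that number lies in $[0,2^b)$.

The selected nodes sum to $\tau$. Let $V$ be the span of the selected vectors; it depends only on $d''$.

Combine these vectors with the coefficients in (5), multiplied by $L^{K-1}/\eta$. The large parts cancel, so $V$ contains $(0,\tilde w)$, where
$$\tilde w=\sum_{j\le K_0}\lambda_jw_{j,a_j},\qquad \lambda_j=\prod_{i\ne j}\frac{(j-i)L}{t_j-t_i}.$$
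Each factor of $\lambda_j$ is the reciprocal of a number within $\Omega/L$ of one. Therefore $|\lambda_j-1|\le2K\Omega/L$, and $\|\tilde w-w\|\le1/(8N)$.

The vectors $h(t_1),\dots,h(t_{K-1})$ are independent and span a hyperplane of $\mathbb R^K$. Let $Q$ project onto it. By (6), $V$ contains a vector $(Qd',e)$ with $\|e\|\le4^{-N}\|d'\|$. Since $Q$ is independent of $d'$, we have $\mathbb E\|d'-Qd'\|^2=1$.

Approximate $d$ by $(Qd',e+\tilde w)\in V$. Minkowski's inequality and (3) give
$$\big(\mathbb E\|d-\hat x\|^2\big)^{1/2}\le\big(1+ne^{-(1-\varepsilon)\Lambda}\big)^{1/2}+\frac1{4N}.$$
Squaring gives $\mathbb E\|d-\hat x\|^2\le2+Ne^{-(1-\varepsilon)\Lambda}$. Since $NE(0)=N-\mathbb E\|d-\hat x\|^2$, this is (b). ∎

## 5. PROOFS OF THEOREMS 2 AND 3

At $x=0$, the norm $\|\hat x\|$ is the supremum of $\langle d,v\rangle$ over $v\in\mathcal X$ with $\|v\|\le1$. Both proofs use this fact. Sudakov's minoration, the Sudakov–Fernique comparison and the Gaussian Poincaré inequality can be found in [20].

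### 5.1. Proof of Theorem 2

Any $K$ dictionary vectors are independent, so $NE(0)\ge K$. It remains to treat $M/K\ge256$.

Normalize the vectors, and form $s=\lfloor K/2\rfloor$ disjoint groups of $m=\lfloor M/s\rfloor$ vectors. A greedy choice gives at least $(m/4)^{s/2}$ words in $\{1,\dots,m\}^s$ with pairwise Hamming distance at least $s/2$. Give every dictionary vector a random sign, and map each word to the sum of its $s$ signed vectors.

Each sum has mean squared norm $s$. For some choice of signs, at least half of the sums therefore have norm at most $\sqrt{2s}$. Call the set of these sums $Y$. Differences of its points lie in $\mathcal X$, and stability makes its points $\sqrt s/\kappa$-separated. Also $\log|Y|\ge cK\log(M/K)$.

Fix $y_0\in Y$ and $r>0$. Let $Y'$ be a maximal $r/2$-separated subset of the points of $Y$ within distance $r$ of $y_0$. Sudakov's minoration gives
$$cr\sqrt{\log|Y'|}\le\mathbb E\max_{y\in Y'}\langle d,y-y_0\rangle\le r\sqrt{NE(0)}.$$
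So these points are covered by $e^{CNE(0)}$ balls of radius $r/2$ centered in $Y$.

Start from $r=2\sqrt{2s}$ and halve the radius $\lceil\log_2 4\kappa\rceil$ times. Each final ball contains only one point of $Y$. Hence $\log|Y|\le C\,NE(0)\log2\kappa$, which proves the theorem. ∎

### 5.2. Proof of Theorem 3

**The reduction.** Take a 16-uniform hypergraph with $n$ vertices and $M$ edges. Reject it unless $n^{3/2}\le M\le n^2$; the random hypergraph passes this test with probability $1-o(1)$. Let $A$ be its $n\times M$ incidence matrix, and set
$$K=2k,\qquad N_1=12K\left\lceil\frac{\log M}{\log\kappa}\right\rceil,\qquad N_2=C_0K\lceil\log M\rceil,\qquad N=N_1+N_2,$$
where $C_0$ is a large absolute integer. Then $N\asymp K\log(M/K)$ and $M>N$.

Draw independent Gaussian matrices $\Phi\in\mathbb R^{N_1\times n}$ and $\Psi\in\mathbb R^{N_2\times M}$, with entry variances $1/N_1$ and $1/N_2$. Round their entries to $O(\log n)$ bits, changing each matrix by at most $n^{-2}$ in norm. The constants below allow for this rounding. The dictionary consists of the columns of
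$$\begin{pmatrix}\tfrac14\Phi A\\[2pt] \tfrac4\kappa\Psi\end{pmatrix}.$$
Write vectors as $(v',v'')\in\mathbb R^{N_1}\times\mathbb R^{N_2}$.

With probability $1-o(1)$, every column of $\frac14\Phi A$ has norm at most $3/2$. With probability $1-o(1)$, also
$$\tfrac12\|a\|\le\|\Psi a\|\le\tfrac32\|a\|\quad\text{for all $2K$-sparse }a, \tag{7}$$
by the restricted isometry property of Gaussian matrices [21]. For $\kappa\ge8$, the dictionary vectors then have norm at most two, and (7) makes the dictionary $\kappa$-stable. It remains to identify the two cases with those of the theorem.

**Random hypergraphs.** The probability that some $s$ edges cover at most $12s$ vertices is at most
$$\binom n{12s}\binom{(12s)^{16}}{s}n^{-14s}\le(Cs^3n^{-2})^s .$$
Summing over $s\le2K$ shows that, with probability $1-o(1)$, this happens for no such $s$.

The next step is the expander argument of [22]. Order the edges in the support of a $2K$-sparse vector $a$ by decreasing $|a_i|$. Among the first $s$ edges, at most $4s$ incidences repeat an earlier vertex. By summation by parts, the repeated incidences have total weight at most $4\|a\|_1$. Hence $\|Aa\|_1\ge(16-2\cdot4)\|a\|_1$. Since $Aa$ has at most $32K$ nonzero entries,
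$$\|Aa\|\ge\sqrt{2/K}\,\|a\|_1. \tag{8}$$

By [23, Proposition 10.4], a standard Gaussian $r\times s$ matrix with $r\ge s+4$ satisfies, for $t\ge1$,
$$\Pr\left(\sigma_{\min}\le\frac{r-s+1}{e\sqrt r\,t}\right)\le t^{-(r-s+1)}.$$
Apply this with $r=N_1$, $s=2K$ and $t=\sqrt\kappa$ to the restriction of $\Phi$ to each span of $2K$ columns of $A$. The total failure probability is at most $M^{2K}\kappa^{-N_1/4}\le M^{-K}$. Outside that event, $\|\Phi Aa\|\ge\|Aa\|/(5\sqrt\kappa)$ for all $2K$-sparse $a$.

Together with (8), this shows that the dictionary combination $v$ with coefficients $a$ satisfies $\|a\|_1\le15\sqrt{\kappa K}\,\|v\|$. Writing $\psi_i$ for the columns of $\Psi$, we obtain
$$\langle d,v\rangle\le\Big(\|d'\|+60\sqrt{K/\kappa}\,\max_i|\langle d'',\psi_i\rangle|\Big)\|v\|.$$
For any $x\in\mathcal X$, the error $v=\hat x-x$ is such a combination, and optimality of $\hat x$ gives $\|v\|^2\le2\langle d,v\rangle$. Therefore
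$$NE(x)\le C\Big(N_1+\frac{K\log M}{\kappa}\Big)\le\frac{CN}{\log\kappa}.$$

**Dense hypergraphs.** Let $H$ be a set of at least $k^{3/2}$ edges on $k$ vertices. Define
$$\mathcal A=\{a:\ a\text{ is $K$-sparse},\ Aa=0,\ \|a\|\le1\},\qquad f(g)=\sup_{a\in\mathcal A}\langle g,a\rangle,$$
where $g\sim N(0,I_M)$.

Let $S$ consist of the $K$ edges of $H$ with the largest $|g_e|$. The vectors supported on $S$ and annihilated by $A$ form a space of dimension at least $K-k=k$. Let $\Pi$ project onto it. Given the magnitudes $|g_e|$, the signs are independent and $\Pi$ is fixed. Thus
$$\mathbb Ef^2\ge\mathbb E\|\Pi g\|^2=\mathbb E\sum_e\Pi_{ee}g_e^2\ge k\,\mathbb E\min_{e\in S}g_e^2 .$$

The number of $e\in H$ with $g_e^2\ge\frac12\log k$ is binomial with mean at least $k^{5/4-o(1)}$. It exceeds $K$ with probability $1-o(1)$, so $\mathbb Ef^2\ge cK\log M$. Since $f$ is 1-Lipschitz, its variance is at most one, and so $\mathbb Ef\ge c\sqrt{K\log M}$.

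For $a\in\mathcal A$, the vector $(0,\Psi a)$ lies in $\mathcal X$ and has norm at most $3/2$. By (7) and the Sudakov–Fernique comparison, at $x=0$,
$$\mathbb E\|\hat x\|\ge\tfrac23\,\mathbb E\sup_{a\in\mathcal A}\langle d'',\Psi a\rangle\ge\tfrac13\,\mathbb Ef .$$
Hence $NE(0)\ge cK\log M$, and so $E(0)\ge c$.

Choose $\kappa_0$ large enough to separate the two cases. An algorithm that distinguished them would then contradict Hypothesis DvR. ∎
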